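\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\MM{\mathbb{M}}
\def\RR{\mathbb{R}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\mm{\mathfrak{m}}
\def\dd{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Confidence Bands for Stationary Empirical Processes from Weak Convergence Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that all we know about a stationary sequence is that its empirical process converges weakly to a non-zero centered Gaussian process $\ZZ$ with unknown covariance. We determine, up to absolute constants, how narrow an asymptotically valid confidence band can then be. One explicit band has asymptotic coverage at least $1-\alpha$ for every such sequence and every suitably measurable indexing class. Its radius is of order $\sqrt{\alpha^{-1}\log(1/\alpha)}\;\EE\|\ZZ\|/\sqrt n$. For small $\alpha$, no valid procedure improves this order in the worst case, even for a distribution function at one point, and even if it has to be narrow only for sequences that obey the invariance principle. Doing without dependence conditions therefore costs a factor of order $\alpha^{-1/2}$, as if the variance had been estimated with two degrees of freedom.\\

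\noindent {\bf Running title}: Confidence bands from weak convergence alone
\newline
\noindent {\bf MSC2020 Subject classification}: Primary 62G15, 60F17; secondary 62G09, 60G10.
\end{abstract}
\newpage

\section{Introduction}

Let $\{X_i\}$ be a stationary sequence with marginal law $P$ and empirical measure $P_n$. Its empirical process over a class $\G$ of functions is
\[
\ZZ_n(g)=\sqrt n\,(P_ng-Pg),\qquad g\in\G .
\]
We write $\|\cdot\|$ for the supremum norm over $\G$. For real observations and the class of half-lines we obtain the classical process $\GG_n(t)=\sqrt n\{F_n(t)-F(t)\}$.

Weak convergence to a Gaussian process $\ZZ$ is known under many kinds of dependence; see Rio (2000), Doukhan and Surgailis (1998), Dehling, Durieu and Voln\'y (2009) and Dedecker, Kroll, Merlev\`ede and Wendler (2026). Radulovi\'c and Wegkamp (2017) took the convergence of $\GG_n$ as their only hypothesis, and extended it to classes of functions of bounded variation, whatever the dependence. They also stressed that such a theorem is hard to use by itself, because the covariance of $\ZZ$ is unknown. Their bootstrap theorem accordingly has a second hypothesis, a bootstrap limit theorem for $\GG_n$, which must be verified model by model.

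For independent observations the second hypothesis follows from the first (Gin\'e and Zinn, 1990). For stationary observations, the available methods all use more than the limit theorem. The block bootstrap of K\"unsch (1989) and the subsampling method of Politis and Romano (1994) are justified by mixing or by the structure of a model; see Radulovi\'c (1996), Peligrad (1998), Bai and Taqqu (2017) and Tewes, Politis and Nordman (2019). Self-normalized methods need an invariance principle, or joint normality of several blocks; see Kiefer, Vogelsang and Bunzel (2000), Shao (2010) and Ibragimov and M\"uller (2010).\\

In this paper we ask what inference is possible from the weak convergence of $\ZZ_n$ and nothing else. Put $\mm=\EE\|\ZZ\|$. If the law of $\ZZ$ were known, a band around $P_n$ of radius $3\sqrt{\log(2/\alpha)}\,\mm/\sqrt n$ would have asymptotic coverage at least $1-\alpha$. We show that, when it is unknown, the right order is $K_\alpha\mm/\sqrt n$, where
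\[
K_\alpha=\sqrt{\frac{\log(2/\alpha)}{\alpha}} .
\]
Theorem 1 gives a band with this order of radius that is valid under arbitrary stationary dependence. Theorem 3 shows that, for small $\alpha$, every valid procedure is this wide for some sequence that obeys the invariance principle.

The exponent $1/2$ is not the one that a first argument suggests. A normal variable falls in $[-\varepsilon,\varepsilon]$ with probability of order $\varepsilon$. Applied to block sums, this fact leads to a loss of $\alpha^{-1}$. However, if a whole path $W$ stays in $[-\varepsilon,\varepsilon]$, then $|\int_0^1e^{\ii W(t)/\varepsilon}\dd t|\ge1/2$. The second moment of this integral depends only on the laws of single increments, and it is $O(\varepsilon^2)$ when those laws are Brownian. Computations of this type go back to Berman's (1969) work on local times.

Most of our effort goes into the lower bound. We construct stationary sequences whose sums of $t$ consecutive terms are exactly $N(0,t)$ for every $t$. With probability of order $\theta$, such a sequence looks, on a prescribed window, like white noise of variance $\theta$ with a wrong mean. The construction changes L\'evy's expansion of Brownian motion by coupling pairs of coefficients at times when the path nearly returns to an earlier position.\\

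The closest earlier work in spirit is that of M\"uller (2007, 2011), who studies variance estimators and tests that are required to work for all models, not necessarily stationary, obeying a given weak limit theorem, typically a functional one. Here we have stationarity, but no information about the joint law of two blocks. Non-Brownian processes with Brownian marginals have been constructed by F\"ollmer, Wu and Yor (2000) and by Beiglb\"ock, Lowther, Pammer and Schachermayer (2021), among others. Bayraktar, Das and Kim (2023) imitate Brownian motion by changing the coefficients of its expansion. Our final diagonal argument is of a kind familiar from negative results for ergodic sequences, such as Ryabko (1988) and Yao (2026), and we rule out superefficiency by averaging over a parameter, as in Bahadur (1964).\\

Section 2 states the two main theorems, and Section 3 explains what they mean for the bootstrap. Section 4 contains their proofs. An elementary lemma on Gaussian sequences is placed in the appendix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

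\section{Main results}

The observations may take values in any measurable space, and weak convergence is meant as in Van der Vaart and Wellner (1996). We make two assumptions.
\begin{itemize}
\item[A1:] \textit{The sequence $\{X_i\}$ is stationary, and $\|\sum_{i\le n}c_i(\delta_{X_i}-P)\|$ is finite and measurable for all $n$ and all real $c_1,\ldots,c_n$.}
\item[A2:] \textit{$\ZZ_n$ converges weakly in $\ell^\infty(\G)$ to a tight centered Gaussian process $\ZZ$ with $\mm=\EE\|\ZZ\|>0$.}
\end{itemize}
The measurability in A1 is automatic for countable classes and for half-lines.

Let $L$ be a power of two, and let $b=b_n$ be integers with $b\to\infty$ and $b/n\to0$. Define
\[
R_i=\frac1{\sqrt{Lb}}\,\max_{1\le l\le L}\Big\|\sum_{r=i+1}^{i+lb}(\delta_{X_r}-P_n)\Big\|,\qquad 0\le i\le n-Lb,
\]
and let $\hat\rho_n$ be a median of these numbers.

\begin{theorem}
Assume A1 and A2. For all $\varepsilon>0$ and $x>0$,
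\begin{align}
\limsup_{n\to\infty}\PP\{\hat\rho_n\le\varepsilon\mm\}&\le512\,\varepsilon^2+8/L,\label{low}\\
\limsup_{n\to\infty}\PP\{\hat\rho_n> x\mm\}&\le Ce^{-cx^2}.\label{up}
\end{align}
If $0<\alpha\le1/2$ and $L\ge32/\alpha$, then
\begin{equation}
\liminf_{n\to\infty}\PP\Big\{\sup_{g\in\G}|P_ng-Pg|\le\frac{150\,K_\alpha\,\hat\rho_n}{\sqrt n}\Big\}\ge1-\alpha .\label{band}
\end{equation}
\end{theorem}

\paragraph{Remark.}
We do not assume ergodicity, convergence of moments or any rate in A2. By (\ref{up}), the radius of the band is at most $CK_\alpha\mm/\sqrt n$ with asymptotic probability at least $3/4$. The constants have not been optimized.\\

Integration by parts, as used by Radulovi\'c and Wegkamp (2017), turns the band for $F$ into simultaneous intervals.

\begin{corollary}
Suppose that A1 and A2 hold for $\GG_n$, and compute $\hat\rho_n$ for the half-lines, with $\alpha\le1/2$ and $L\ge32/\alpha$. With asymptotic probability at least $1-\alpha$,
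\[
|P_ng-Pg|\le150\,K_\alpha\,\hat\rho_n\,\|g\|_{TV}/\sqrt n
\]
holds simultaneously for all right-continuous $g$ of bounded variation.
\end{corollary}
\begin{proof}
We have $\int g\dd\GG_n=-\int\GG_n(t^-)\dd g(t)$, so $|\int g\dd\GG_n|\le\|g\|_{TV}\|\GG_n\|$. Now apply (\ref{band}).
\end{proof}

A lower bound is stronger when coverage is demanded for fewer sequences, so we work with a restricted family. A {\em Bernoulli shift} is a sequence distributed as $\{f((\epsilon_{i+j})_{-\infty<j<\infty})\}_i$, with $f$ measurable and the $\epsilon_j$ i.i.d. Such a sequence is stationary and ergodic. Let $\D$ consist of the Bernoulli shifts with values in $[0,1]$ and marginal density between $1/2$ and $3/2$ for which $\GG_n$ satisfies A2, with a limit that has continuous paths.

We call a member of $\D$ {\em regular} if it obeys the invariance principle. This means that $n^{-1/2}\sum_{i\le ns}\{1(X_i\le t)-F(t)\}$ converges weakly in $\ell^\infty([0,1]^2)$ to a tight centered Gaussian process with covariance $(s\wedge s')\EE\ZZ(t)\ZZ(t')$.

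\begin{theorem}
There are absolute constants $c_0,\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$. Let $C_n$ be intervals that depend measurably on $X_1,\ldots,X_n$, and possibly on independent randomization, such that
\begin{equation}
\liminf_{n\to\infty}\PP\{F(1/2)\in C_n\}\ge1-\alpha\quad\text{for every sequence in }\D.\label{valid}
\end{equation}
Then there is a regular sequence with $\mm\le2$ for which
\[
\limsup_{n\to\infty}\PP\big\{\mathrm{length}(C_n)\ge c_0K_\alpha/\sqrt n\big\}\ge1/2 .
\]
\end{theorem}

\paragraph{Remark.}
Condition (\ref{valid}) is pointwise: it involves no uniformity over $\D$. The intervals need not be equivariant or centered at $F_n(1/2)$. Their lengths may stay random in the limit, so self-normalized intervals are covered. The regular sequence in the conclusion depends on the procedure.

\section{Bootstrap}

Draw one block of $Lb$ consecutive observations at random from the sample. Then $\hat\rho_n$ is the bootstrap median of the largest norm that the sequential empirical process of this block attains at $L$ equally spaced times. Theorem 1 does not claim that this bootstrap is consistent. Indeed, a bootstrap that was consistent throughout $\D$ would give intervals of length $O(\sqrt{\log(2/\alpha)}\,\mm/\sqrt n)$, which Theorem 3 excludes.

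Inequality (\ref{low}) takes the place of consistency. For large $L$ it bounds the lower tail of $\hat\rho_n^2/\mm^2$, up to a constant, by that of a $\chi^2$ variable with two degrees of freedom. No resampling scheme, and no other measure of scale, has a thinner lower tail.

\begin{corollary}
Let $\hat s_n\ge0$ be statistics such that $\liminf_n\PP\{\hat s_n\le\mm\}>1/2$ for every regular sequence. For each $0<\varepsilon\le1$ there is a sequence in $\D$ with
\[
\limsup_{n\to\infty}\PP\{\hat s_n\le\varepsilon\mm\}\ge c\,\varepsilon^2 .
\]
\end{corollary}
\begin{proof}
Suppose that this fails, and put $\alpha=2c\varepsilon^2$. By (\ref{oracle}) below, the intervals $F_n(1/2)\pm3\sqrt{\log(2/\alpha)}\,\hat s_n/(\varepsilon\sqrt n)$ satisfy (\ref{valid}). For a regular sequence with $\mm\le2$, their length is at most $12\sqrt{2c}\,K_\alpha/\sqrt n$ with asymptotic probability greater than $1/2$. This contradicts Theorem 3 if $c$ is small enough.
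\end{proof}

\section{Proofs for Theorem 1 and Theorem 3}

We begin with the upper bound, which is short. Let $\sigma^2=\sup_g\EE\ZZ(g)^2$, and let $M$ be the median of $\|\ZZ\|$. Clearly $\sigma^2\le\pi\mm^2/2$. Gaussian concentration (Ledoux, 2001) gives $\mm\le M+\sigma$ and
\begin{equation}
\PP\{\|\ZZ\|\ge(1+x)\mm\}\le e^{-x^2\mm^2/(2\sigma^2)}\le e^{-x^2/\pi},\qquad x\ge0.\label{conc}
\end{equation}
In particular, for $\alpha\le1/2$,
\begin{equation}
\PP\{\|\ZZ\|\ge3\sqrt{\log(2/\alpha)}\,\mm\}\le\alpha/2 .\label{oracle}
\end{equation}
We also use the inequality of Lata{\l}a and Oleszkiewicz (2005) for centered Gaussian vectors in a separable Banach space,
\begin{equation}
\PP\{\|\ZZ\|\le xM\}\le\tfrac12(2x)^{M^2/(4\sigma^2)},\qquad0<x\le1.\label{LO}
\end{equation}
Let $R_i^\circ$ be defined like $R_i$, with $P$ in place of $P_n$.

\begin{lemma}
Under A1 and A2, $\limsup_n\PP\{R_0^\circ\le\varepsilon\mm\}\le256\,\varepsilon^2+4/L$.
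\end{lemma}
\begin{proof}
Fix $\delta>0$ and $g\in\G$ with $\sigma_g^2=\EE\ZZ(g)^2>0$. Put
\[
S_l=\frac1{\sqrt{Lb}}\sum_{r\le lb}\{g(X_r)-Pg\},\qquad V=\frac1L\sum_{l=1}^Le^{\ii S_l/\delta}.
\]
If $R_0^\circ\le\delta$, then $|V|\ge\cos1>1/2$. By stationarity and A2, each difference $S_l-S_{l'}$ converges in law to $N(0,\sigma_g^2|l-l'|/L)$. Hence
\[
\EE|V|^2\to\frac1{L^2}\sum_{l,l'}\exp\Big(-\frac{\sigma_g^2|l-l'|}{2L\delta^2}\Big)\le\frac1L+\frac{4\delta^2}{\sigma_g^2}.
\]
Since $g$ is arbitrary, $\limsup_n\PP\{R_0^\circ\le\delta\}\le4/L+16\delta^2/\sigma^2$. If $M\le3\sigma$, then $\mm\le4\sigma$ and the lemma follows.

If $M>3\sigma$, then $\mm\le2M$. We may assume that $\varepsilon\le1/4$. As $R_0^\circ\ge\|\ZZ_{Lb}\|$, the limit superior is at most $\PP\{\|\ZZ\|\le2\varepsilon M\}$, and this is at most $8\varepsilon^2$ by (\ref{LO}).
\end{proof}

\subsection*{Proof of Theorem 1.}

We have $\max_i|R_i-R_i^\circ|\le\sqrt{Lb/n}\,\|\ZZ_n\|\to0$ in probability. The bounds in (\ref{low}) and (\ref{up}) are continuous in $\varepsilon$ and $x$, so it suffices to prove them for a median $\rho_n^\circ$ of the $R_i^\circ$. At least half of the $R_i^\circ$ lie on either side of $\rho_n^\circ$. Markov's inequality and stationarity give
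\[
\PP\{\rho_n^\circ\le y\}\le2\PP\{R_0^\circ\le y\},\qquad\PP\{\rho_n^\circ>y\}\le2\PP\{R_0^\circ>y\}.
\]
Thus (\ref{low}) follows from Lemma 5.

Each set $\{1,\ldots,l\}$ with $l\le L$ is a disjoint union of dyadic intervals, at most one of each length $2^{-r}L$. The norm of the corresponding normalized sum converges in law to $2^{-r/2}\|\ZZ\|$. Since $\sum_{r\ge0}2^{-r/4}<7$,
\[
\limsup_n\PP\{R_0^\circ>x\mm\}\le\sum_{r\ge0}2^r\,\PP\{\|\ZZ\|\ge2^{r/4}x\mm/7\},
\]
and (\ref{up}) follows from (\ref{conc}).

If the band fails to cover, then either $\hat\rho_n\le\sqrt\alpha\,\mm/50$ or $\|\ZZ_n\|\ge3\sqrt{\log(2/\alpha)}\,\mm$. By (\ref{low}) and (\ref{oracle}), each event has asymptotic probability at most $\alpha/2$. This proves (\ref{band}).

\subsection*{Sequences with exactly Gaussian sums.}

The lower bound rests on the next result.

\begin{proposition}
There is an absolute constant $c_1>0$ such that, for every $0<\theta\le e^{-6}$ and $n\ge1$, there are a stationary sequence $\{w_i\}$ and an event $\Omega_0$ with the following properties.
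\begin{enumerate}
\item $w_1+\cdots+w_t$ has law $N(0,t)$ for every $t\ge1$.
\item $\PP(\Omega_0)\ge c_1\theta$ and, conditionally on $\Omega_0$,
\[
w_i=\sqrt{A\theta}\,\xi_i+\zeta/\sqrt n\qquad\text{for }|i|<3n.
\]
Here $\{\xi_i\}$ is an i.i.d.\ standard normal sequence, independent of $(A,\zeta)$. The law of $(A,\zeta)$ does not depend on $n$, and
\[
\tfrac1{20}\le A\le\tfrac1{10},\qquad c_1\sqrt{\log(1/\theta)}\le|\zeta|\le\sqrt{\log(1/\theta)}.
\]
\end{enumerate}
\end{proposition}

We build the law of $w$ as a sum of pieces. A {\em noise} is a finite, positive, shift-invariant measure $Q$ on the space of two-sided real sequences. A family $(\Sigma_t)_{t\ge1}$ of finite signed measures on $(0,\infty)$ is the {\em profile} of $Q$ if
\[
\int e^{\ii u(w_1+\cdots+w_t)}\dd Q(w)=\int e^{-u^2tv/2}\,\Sigma_t(\mathrm{d}v)\qquad\text{for all $u$ and $t$}.
\]
Sums and positive multiples of profiles are profiles. A profile is {\em constant} if it does not depend on $t$. Every finite positive measure is a constant profile, that of a mixture of Gaussian white noises. Property 1 says that $w$ has the constant profile $\delta_1$. We shall make room for white noise of small variance by constructing profiles that are negative near zero.

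Write $\gamma_v$ for the $N(0,v)$ density. A pair of random variables is {\em twisted} if it has the density
\[
\Big(1-\frac{2xy}{x^2+y^2}\Big)\gamma_1(x)\gamma_1(y).
\]
This function is non-negative. Both marginals are standard normal, because the perturbation is odd in each variable.

\begin{lemma}
For a twisted pair $(\xi,\xi')$ and $\Delta=a^2+a'^2>0$,
\[
\EE e^{\ii(a'\xi'-a\xi)}=e^{-\Delta/2}\Big\{1+\frac{2aa'}{\Delta}\int_0^1(1-e^{r\Delta/2})\dd r\Big\}.
\]
\end{lemma}
\begin{proof}
The perturbation equals $-\frac{xy}{2\pi}\int_1^\infty e^{-s(x^2+y^2)/2}\dd s$. Its Fourier transform at $(-a,a')$ is
\[
-aa'\int_1^\infty s^{-3}e^{-\Delta/(2s)}\dd s=-aa'\int_0^1re^{-r\Delta/2}\dd r
=\frac{2aa'}\Delta\Big(e^{-\Delta/2}-\int_0^1e^{-r\Delta/2}\dd r\Big).
\]
Replace $r$ by $1-r$ in the last integral.
\end{proof}

Put $\Lambda(x)=\min(x,1-x)$. For $x,x'\in(0,1)$ we abbreviate
\[
\eta=x+x',\qquad\Delta=\Lambda(x)^2+\Lambda(x')^2,\qquad\chi=2\Lambda(x)\Lambda(x')/\Delta .
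\]
Note that $\Delta\le\min(\eta,1/2)$.

\begin{lemma}[Matching Lemma]
There is an absolute constant $\kappa>0$ with the following property. Let $J\ge1$ be an integer. For the integers $J\le j<2J$, let $a_j$ be a finite positive measure on $(0,j]$, and put $\pi_j(y)=\int\{\gamma_\omega(y)/\gamma_j(y)\}\,a_j(\mathrm{d}\omega)$. Suppose that either $J=1$ and $\pi_1\equiv\kappa$, or
\begin{equation}
\pi_j(y)\le\kappa J^{-1/2}e^{-y^2/20}\qquad\text{for all $j$ and $y$}.\label{pi}
\end{equation}
Then $\delta_1+\Sigma$ is a constant profile, where
\begin{equation}
\Sigma=\frac1{\log8}\sum_j\int a_j(\mathrm{d}\omega)\int_{[0,1]^3}\frac{\chi}{j+\eta}
\Big(\delta_{\frac{\omega+\eta}{j+\eta}}-\delta_{\frac{\omega+\eta-r\Delta}{j+\eta}}\Big)\dd x\dd x'\dd r .\label{Sigma}
\end{equation}
\end{lemma}
\begin{proof}
{\em Step 1: the construction.} Let $U$ be uniform on $[0,1]$ and let $m$ be a large integer. Until Step 3 we condition on $U$. Recall L\'evy's construction of Brownian motion $W$ on $[0,8^{U+m}]$. It starts from a linear function with a normal endpoint, and proceeds through the successive dyadic partitions of the interval into cells. When the level with cell length $\tau$ is reached, $W$ is already determined at the endpoints of these cells. One then adds $\xi_I\sqrt\tau\,\Lambda((t-l)/\tau)$ on each cell $I=[l,l+\tau]$, with independent standard normal coefficients $\xi_I$.

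Call a level {\em active} if $\tau=8^{U+i}$ for an integer $i$. Two cells of an active level form an {\em eligible} pair if the number $j$ of cells between them satisfies $J\le j<2J$. At each active level we choose a random matching, that is, a set of disjoint eligible pairs. Its law depends on the coarser levels and is specified in Step 2. Given the matching and all earlier choices, the coefficients of each matched pair are twisted, and the remaining coefficients are standard normal. Different pairs and the remaining coefficients are independent. The other levels are left unchanged. Whatever the matchings, we have:
\begin{itemize}
\item[($*$)] If a set of cells of one level contains no eligible pair, then their coefficients are independent and standard normal, given all coarser levels.
\end{itemize}
In particular, the series for $W(t)$ converges almost surely for each $t$.

{\em Step 2: the matchings.} Consider an active level. For an eligible pair $I,I'$, let $\sqrt\tau D_{II'}$ be the increment of $W$ over the $j$ cells between them, and set $p_{II'}=\pi_j(D_{II'})$. Let $p_I$ be the sum of $p_{II''}$ over all eligible partners $I''$ of $I$. Let $G_{II'}$ be the event $\{p_I\le1/8,\ p_{I'}\le1/8\}$. Let $\mathcal E_{II'}$ be the $\sigma$-field generated by $D_{II'}$ and the increments over $I$ and $I'$. We claim that, for small $\kappa$,
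\begin{equation}
\PP(G_{II'}\mid\mathcal E_{II'})\ge1/2 .\label{good}
\end{equation}
This is clear if $J=1$ and $\pi_1\equiv\kappa$, so assume (\ref{pi}). All cells involved in $G_{II'}$ lie in a window of length at most $7J\tau$. Eligible pairs at coarser levels are at least $8J\tau$ apart. By ($*$), the increments over the cells of this window are therefore independent $N(0,\tau)$ variables.

Suppose that the endpoint of $I''$ facing $I$ is at distance $h\tau$ from the nearest endpoint of $I$ or $I'$. Given $\mathcal E_{II'}$, the variable $D_{II''}$ is normal with variance at least $h/2$. The conditional expectation of $\exp(-D_{II''}^2/20)$ is then at most $(1+h/20)^{-1/2}$. We have $h\le2J$, and each value of $h$ occurs at most eight times. Hence
\[
\EE(p_I\mid\mathcal E_{II'})\le8\kappa J^{-1/2}\sum_{h=0}^{2J}(1+h/20)^{-1/2}\le C\kappa .
\]
The same holds for $p_{I'}$, and Markov's inequality proves (\ref{good}).

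Now put $q_{II'}=p_{II'}1_{G_{II'}}/\PP(G_{II'}\mid\mathcal E_{II'})$. Then $\sum_{I'}q_{II'}\le1/4$ for every $I$. Given the coarser levels, visit the eligible pairs in a fixed order. If both cells are still unmatched, match them with probability $q_{II'}$ divided by the probability that both are still unmatched. By induction, the latter probability is at least $1/2$, and each pair is matched with probability exactly $q_{II'}$. Consequently,
\begin{equation}
\PP(I\text{ is matched to }I'\mid\mathcal E_{II'})=\pi_j(D_{II'}).\label{exact}
\end{equation}

{\em Step 3: the increments.} At each level, $W(s+t)-W(s)$ involves only the cells containing $s$ and $s+t$. If these form an eligible pair, then $J\tau\le t\le3J\tau$. This happens for at most one active level. If it happens for none, the increment is $N(0,t)$ by ($*$).

Otherwise, let $I\ni s$ and $I'\ni s+t$ be the eligible pair. Let $x\tau$ be the distance from $s$ to the right end of $I$, and $x'\tau$ the distance from the left end of $I'$ to $s+t$. Thus $t=(j+\eta)\tau$. The increment is the sum of three terms. The first comes from the coarser levels and is $\mathcal E_{II'}$-measurable. It equals $\sqrt\tau D_{II'}$ plus a normal variable independent of $D_{II'}$. The second is $\sqrt\tau\{\Lambda(x')\xi_{I'}-\Lambda(x)\xi_I\}$. The third comes from the finer levels; by ($*$) it is normal and independent of everything before.

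Weighting by $\pi_j(D_{II'})$ replaces the density $\gamma_j$ of $D_{II'}$ by $\int\gamma_\omega\,a_j(\mathrm{d}\omega)$. By (\ref{exact}) and Lemma 7, the characteristic function of the increment is
\begin{equation}
e^{-u^2t/2}+\chi\int a_j(\mathrm{d}\omega)\int_0^1\big(e^{-u^2\tau(\omega+\eta)/2}-e^{-u^2\tau(\omega+\eta-r\Delta)/2}\big)\dd r .\label{cf}
\end{equation}

Finally, choose $s$ uniformly in $[0,8^{U+m}]$, extend $W$ by zero, and put $w_i=W(s+i)-W(s+i-1)$. Up to boundary effects that vanish as $m\to\infty$, the pairs $(\tau,x)$ belonging to active levels have intensity $\mathrm{d}\tau\dd x/(\tau\log8)$. The substitution $t/\tau=j+x+x'$ turns this into $\mathrm{d}x\dd x'/\{(j+\eta)\log8\}$ for each $j$. So the average of (\ref{cf}) converges to $\int e^{-u^2tv/2}(\delta_1+\Sigma)(\mathrm{d}v)$.

The total variation distance between the laws of $w$ and of its shift tends to zero, and $w_1$ converges in law. Hence the laws of $w$ are tight, and any weak limit point is the required noise.
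\end{proof}

Call a finite positive measure $\rho$ {\em removable at cost $B$} if $B\delta_1-\rho$ is a constant profile. By adding white noise, every smaller positive measure is then removable at the same cost.

\begin{lemma}
For $0<\theta\le1/300$, the measure $\rho_\theta(\mathrm{d}v)=\sqrt{\theta/v}\;1_{[\theta,1]}(v)\dd v$ is removable at a cost $C$ that does not depend on $\theta$.
\end{lemma}
\begin{proof}
Set $v_0=1/300$. First apply Lemma 8 with $J=1$ and $a_1=\kappa\delta_1$. The positive part of (\ref{Sigma}) is a multiple of $\delta_1$. For $x,x'\in[0.4,0.6]$ we have $\Delta/(1+\eta)>0.1$, so the negative part dominates a multiple of Lebesgue measure on $[0.9,1]$. That measure is therefore removable.

Let $\star$ denote multiplicative convolution. If $\rho$ and $\rho'$ are removable at costs $B$ and $B'$, then
\[
BB'\delta_1-\rho\star\rho'=B'(B\delta_1-\rho)+\rho\star(B'\delta_1-\rho').
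\]
The last term is the profile of a mixture of rescaled noises, so $\rho\star\rho'$ is removable. A high convolution power of Lebesgue measure on $[0.9,1]$ has a density bounded below on $[v_0,0.9]$. Hence Lebesgue measure on $[v_0,1]$ is removable.

Next choose $N=10\cdot2^l$ with $6/\theta<N\le12/\theta$, and let $\phi(\omega)=(1-|\omega-4|)_+$. For $J=10,20,40,\ldots,N/2$, apply Lemma 8 with
\[
a_j(\mathrm{d}\omega)=\kappa(Jj)^{-1/2}\phi(\omega)\dd\omega .
\]
Condition (\ref{pi}) holds, since $\gamma_\omega(y)/\gamma_j(y)\le\sqrt j\,e^{-y^2/20}$ for $3\le\omega\le5$ and $j\ge10$. Add the resulting profiles with weights $\sqrt{J/N}$. We obtain a profile $B\delta_1+\Sigma$ with $B\le3$. After a change of variable from $\omega$ to $v$, we see that $\Sigma$ has on $(0,1]$ the density
\[
\frac{\kappa}{\sqrt N\log8}\int_{[0,1]^3}\chi\,\{H_v(y)-H_v(y+r\Delta)\}\dd x\dd x'\dd r,
\]
where $y=-(1-v)\eta$ and
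\[
H_v(y)=\sum_{j\ge10}a(j)\,\phi(vj+y),\qquad a(s)=s^{-1/2}1\{s<N\}.
\]
On $[v_0,1]$ this density is bounded by an absolute constant.

Let $v\le v_0$. For almost every $y\in[-2,1/2]$,
\[
H_v'(y)=\sum_{3<vj+y<4}a(j)-\sum_{4<vj+y<5}a(j),
\]
and $j\ge10$ holds automatically in both sums. Put $j_*=(4-y)/v\le6/v$. The second sum has at most $1/v+1$ terms, each at most $a(j_*)$. The first has at least $1/v-1$ terms, each at least $a(j_*)$. At least $1/(2v)-1$ of the latter have $vj+y<3.5$. For those, $j_*/j\ge6/5.5$ and so $a(j)\ge1.04\,a(j_*)$. Therefore
\[
H_v'(y)\ge a(j_*)\,(0.02/v-2.04)\ge0.01\,a(j_*)/v\ge0 .
\]
If also $v\ge\theta$, then $j_*<N$ and $a(j_*)\ge\sqrt{v/6}$.

Thus the density of $\Sigma$ is non-positive on $(0,v_0]$, and at most $-c\sqrt{\theta/v}$ on $[\theta,v_0]$. Add a large absolute multiple of the profile that removes Lebesgue measure on $[v_0,1]$. The result shows that $c\rho_\theta$ is removable at cost $C$.
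\end{proof}

The next lemma exchanges part of $\rho_\theta$ for a profile that varies with $t$.

\begin{lemma}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\theta<1$. Let $H(s,u)$ be a smooth function on $\RR^2$ that vanishes for $u\le\log\theta$ and equals a constant $p$ for $u\ge0$. Suppose that its partial derivatives of orders $0$ to $3$ are bounded in absolute value by $\varepsilon_0\sqrt{\theta e^u}$. Define $\Sigma_t$ by $\Sigma_t((0,v])=H(\log t,\log v)$. Then $(\rho_\theta-\Sigma_t)_{t\ge1}$ is a profile.
\end{lemma}
\begin{proof}
The function $\Gamma(s,u)=2\log\{1-H(s,u)/(2\sqrt{\theta e^u})\}$ and its derivatives up to order three are bounded by $C\varepsilon_0$. For small $\varepsilon_0$, the map $u\mapsto u+\Gamma(s,u)$ is thus an increasing bijection of $\RR$. It sends $[\log\theta,0]$ onto an interval $[\log\theta,u_1]$ that does not depend on $s$. Let $u_0\mapsto\psi(s,u_0)$ be its inverse.

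By implicit differentiation, $\psi(s,u_0)-u_0$ and its first three derivatives in $s$ are bounded by $C\varepsilon_0$. Lemma A in the appendix then applies to $h(t)=t\{e^{\psi(\log t,u_0)-u_0}-1\}$. So there is a stationary centered Gaussian sequence whose sums of length $t$ have variance $te^{\psi(\log t,u_0)}$.

Integrate the laws of these sequences against $\sqrt{\theta e^{u_0}}\dd u_0$ over $[\log\theta,u_1]$. For $\log\theta\le u\le0$, the profile of the resulting noise gives $(0,e^u]$ the mass
\[
2\sqrt{\theta e^{u+\Gamma(\log t,u)}}-2\theta=2\sqrt{\theta e^u}-2\theta-H(\log t,u)=(\rho_\theta-\Sigma_t)((0,e^u]),
\]
as required.
\end{proof}

\begin{proof}[Proof of Proposition 6]
Let $k=\lfloor\log(1/\theta)/6\rfloor$. Then $k\ge\log(1/\theta)/12$ and $k9^k\le\theta^{-1/2}$.

{\em A slope and a duration.} Let $\Pi(q)$ be the probability that a Binomial$(2k,q)$ variable is at least $k$. We have $\Pi(q)\le2q$, and $\Pi(q)\ge1/2$ for $q\ge1/2$. Also $\Pi(q)=\sum_{j=k}^{2k}c_jq^j$ with $\sum_j|c_j|\le9^k$.

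Let $\mu$ be $N(0,k)$, and put $q=e^{-\mu^2/(2k)}$. Given $\mu$, set $\ell=1$ with probability $\Pi(q)/(2q)$, and $\ell=1/k$ otherwise. The law of $(\mu,\ell)$ is
\begin{equation}
N(0,k)\otimes\delta_{1/k}+\nu\otimes(\delta_1-\delta_{1/k}),\qquad\nu=\sum_{j=k}^{2k}\frac{c_j}{2\sqrt j}\,N(0,k/j).\label{nu}
\end{equation}
Thus $\nu$ is a signed mixture of normal laws with variances at most one, and its weights have absolute sum at most $9^k$.

{\em A process with stationary increments.} Let $B$ be a two-sided Brownian motion. Let $B^\sharp$ be the linear interpolation of a second one on a uniformly shifted grid of mesh one. Let $T_\ell$ be a periodic function with uniformly random phase, whose slope alternates between $1$ and $-1$ on intervals of length $\ell$. The Brownian motions, the shift and the phase are independent of each other and of $(\mu,\ell)$. Put
\[
Y(t)=\sqrt\theta\,B(t)+B^\sharp(t)+\mu\,T_\ell(t).
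\]
Fix a real $t>0$. The interval $[0,t]$ meets at most $t+2$ cells of the grid. Given the grid, $B^\sharp(t)-B^\sharp(0)$ is therefore normal with variance between $t(t\wedge1)/3$ and $t$. The variable $|T_\ell(t)-T_\ell(0)|$ is at most $\sqrt{t\ell}$, and it equals $t$ with probability at least $1-kt$, for both values of $\ell$.

By (\ref{nu}), the law of $Y(t)-Y(0)$ is $\int N(0,tv)\,\Sigma^Y_t(\mathrm{d}v)$, where $\Sigma_t^Y$ is supported by $[\theta+(t\wedge1)/3,\,3]$. The first term of (\ref{nu}) contributes a probability measure to $\Sigma^Y_t$. The second contributes a signed measure of mass zero and of total variation at most $2\cdot9^k\min(1,kt)$. It follows that, for all $t$ and $v$,
\begin{equation}
|\Sigma_t^Y((0,v])|\le1\{v\ge\theta\}\,\{1+6k9^k(v\wedge3)\}\le C\sqrt{v/\theta}.\label{Ybound}
\end{equation}

{\em Smoothing.} Let $A\in[1/20,1/10]$ and $S\in[100,200]$ be independent of each other and of everything above, with $\log A$ and $\log S$ having fixed densities in $C^\infty(\RR)$. Define the stationary sequence
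\[
w_i^\circ=\sqrt{AnS}\,\Big\{Y\Big(\frac i{nS}\Big)-Y\Big(\frac{i-1}{nS}\Big)\Big\}.
\]
Its profile is given by $\Sigma^\circ_t((0,v])=\EE\,\Sigma^Y_{t/(nS)}((0,v/A])$. In the variables $(\log t,\log v)$, this is a convolution with a fixed smooth kernel of compact support. By (\ref{Ybound}), its derivatives of orders $0$ to $3$ are bounded by $C\sqrt{v/\theta}$. It vanishes for $v<\theta/20$ and equals one for $v\ge1$.

So Lemma 10, with $\theta/40$ in place of $\theta$, applies to $p\Sigma_t^\circ$ for $p=c\theta$. Together with Lemma 9, it shows that all three terms on the right of
\[
C\delta_1=(C\delta_1-\rho_{\theta/40})+(\rho_{\theta/40}-p\Sigma^\circ_t)+p\Sigma^\circ_t
\]
are profiles. Add the corresponding noises and divide by $C$. This gives the law of a sequence $w$ with property 1. We realize it as a mixture, in which $w=w^\circ$ is selected with probability $p/C$.

Let $\Omega_0$ be the event that $w^\circ$ is selected and that the following hold:
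\begin{itemize}
\item[-] $\ell=1$ and $\sqrt k/2\le|\mu|\le\sqrt k$;
\item[-] $B^\sharp$ and $T_\ell$ are linear on $[-0.03,0.03]$;
\item[-] the slope of $B^\sharp$ there is at most $1/4$ in absolute value.
\end{itemize}
For $|\mu|\le\sqrt k$ we have $q\ge1/2$, so $\ell=1$ has conditional probability at least $1/4$. Hence $\PP(\Omega_0)\ge c\theta$. On $\Omega_0$, the slope of $B^\sharp+\mu T_\ell$ at zero has absolute value between $\sqrt k/4$ and $2\sqrt k$. Property 2 holds with $\zeta$ equal to $\sqrt{A/S}$ times this slope, and with $\xi_i$ the normalized increments of $B$.
\end{proof}

\subsection*{From real sequences to empirical processes.}

Fix $\theta\in(0,1)$. An {\em input with mean $\beta$} is a real Bernoulli shift $\{z_i\}$ with $\EE z_i=\beta\in[-1/2,1/2]$ and $\mathrm{Var}(z_1+\cdots+z_t)\le t/\theta$ for all $t$. Let $W_0=0$ and $W_i-W_{i-1}=z_i$ for all integers $i$. Set
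\[
\widetilde W_i=\inf_j\,(W_j+|i-j|),\qquad d_i=\widetilde W_i-\widetilde W_{i-1}.
\]
The infimum is finite by the ergodic theorem, and $|d_i|\le1$. With independent uniform variables $U_i,U_i'$ on $[0,1]$, define the {\em output}
\[
X_i=\tfrac12\big(U_i'+1\{U_i>(1+d_i)/2\}\big).
\]

\begin{lemma}
Let $z$ be an input with mean $\beta$, and let $a>0$.
\begin{enumerate}
\item If $(W_n-n\beta)/\sqrt n$ converges in law to $N(0,a)$, then the output is in $\D$, with $F(1/2)=(1+\beta)/2$ and $\mm\le1+\sqrt a$.
\item If $z_i=\beta+\sqrt a\,\xi_i+h_i-h_{i-1}$, with $\xi_i$ i.i.d.\ standard normal and $h$ stationary and square integrable, then the output is regular.
\item Let $\mathcal L_n(z)$ be the event that the infima defining $\widetilde W_0,\ldots,\widetilde W_n$ are attained in $[-n,2n]$. Its probability tends to one, uniformly over inputs. If the same uniform variables are used for two sequences $z$ and $z'$, then on $\mathcal L_n(z)\cap\mathcal L_n(z')$ the conditional probability that their first $n$ outputs differ is at most $n\sum_{-n<i\le2n}|z_i-z_i'|$.
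\end{enumerate}
\end{lemma}
\begin{proof}
1. The sequence $V_i=W_i-\widetilde W_i\ge0$ is stationary, and $\sum_{i=1}^nd_i=W_n-V_n+V_0$. Hence $\EE d_i=\beta$, and $d$ obeys the same central limit theorem as $z$. Given $d$, the $X_i$ are independent, with distribution functions $F^{(i)}(t)=t+d_i\Lambda(t)$. So $F(t)=t+\beta\Lambda(t)$, and
\begin{equation}
\frac1{\sqrt n}\sum_{i\le ns}\{1(X_i\le t)-F(t)\}=\MM_n(s,t)+\frac{\Lambda(t)}{\sqrt n}\sum_{i\le ns}(d_i-\beta),\label{split}
\end{equation}
where $\MM_n(s,t)=n^{-1/2}\sum_{i\le ns}\{1(X_i\le t)-F^{(i)}(t)\}$.

Conditionally on $d$, we apply the bracketing central limit theorem for independent processes, Theorem 2.11.9 in Van der Vaart and Wellner (1996). The summands are bounded by $n^{-1/2}$ and the conditional densities by two, so the bracketing numbers are $O(\varepsilon^{-4})$. The covariances converge by the ergodic theorem. Thus, for almost every $d$, the process $\MM_n$ converges weakly to a continuous centered Gaussian process $\MM$ with covariance
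\[
(s\wedge s')\{F(t\wedge t')-F(t)F(t')-\mathrm{Var}(d_1)\Lambda(t)\Lambda(t')\}.
\]
This law does not depend on the realization of $d$. Therefore $\GG_n$ converges weakly to $\MM(1,\cdot)+\sqrt a\,\xi\Lambda$, with $\xi$ standard normal and independent of $\MM$. Adding an independent centered process to $\MM(1,\cdot)$ produces the $F$-Brownian bridge, whose expected norm is less than one. Hence $0<\mm\le1+\sqrt a$.

2. Let $S_j$ be the two-sided random walk with steps $\xi_j$. Since $|\beta|\le1/2$,
\[
V_i\le\sup_j\big(\sqrt a\,|S_i-S_j|-|i-j|/4\big)+|h_i|+\sup_j\big(|h_j|-|i-j|/4\big).
\]
The first two terms are stationary and square integrable, so they are $o(\sqrt{|i|})$ almost surely. This bound for $h$ also controls the last term, and $\max_{0\le i\le n}V_i=o(\sqrt n)$ almost surely. The partial sums of $d_i-\beta$ thus differ from $\sqrt a\,S_j$ by $o(\sqrt n)$, uniformly in $0\le j\le n$. Donsker's theorem and (\ref{split}) give the claim.

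3. Put $W_r^*=\max_{|j|\le r}|W_j-j\beta|$. If $0\le i\le n$ and $j\notin[-n,2n]$, then $|i-j|\ge|j|/2$, so
\[
W_j+|i-j|-W_i\ge|j|/4-2W^*_{|j|}.
\]
Dyadic decomposition, as in the Rademacher--Menshov inequality, gives $\EE(W_{2^r}^*)^2\le2(r+1)^22^r/\theta$. Therefore $\mathcal L_n(z)$ fails with probability at most $C\theta^{-1}\sum_{2^r>n}(r+1)^22^{-r}$. On $\mathcal L_n(z)\cap\mathcal L_n(z')$ we have $|d_i-d_i'|\le2\sum_{-n<j\le2n}|z_j-z_j'|$ for $1\le i\le n$. The $i$th outputs differ with conditional probability $|d_i-d_i'|/2$.
\end{proof}

\subsection*{Proof of Theorem 3.}

Put $\theta=12\alpha/c_1$. If $\alpha_0$ and $c_0$ are small enough, then $\alpha\le1/4$, $\theta\le e^{-6}$ and
\begin{equation}
c_0K_\alpha\le\tfrac12c_1\sqrt{\log(1/\theta)/\theta}.\label{c0}
\end{equation}
Call $C_n$ {\em narrow} if its length is less than $c_0K_\alpha/\sqrt n$. Suppose that (\ref{valid}) holds but the conclusion fails. Then, for every regular sequence with $\mm\le2$,
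\begin{equation}
\liminf_n\PP\{C_n\text{ is narrow and contains }F(1/2)\}\ge1/4 .\label{narrow}
\end{equation}
We shall construct a sequence in $\D$ that violates (\ref{valid}).\\

{\em Step 1: a family of inputs.} Take a sequence $w$ from Proposition 6 and a number $\delta\in(0,1)$. Mark each integer independently with probability $\delta$, and let $\tau(i)$ be the last mark at or before $i$. With independent copies $w^{[j]}$ of $w$, form the sequence $\{w_i^{[\tau(i)]}\}$. We call it the {\em $\delta$-renewal} of $w$. It has the same law as $\{w^{[\tau(i)]}_{i-\tau(i)}\}$, so it is a Bernoulli shift. Given the marks, a sum of $t$ consecutive terms splits into independent normal pieces, and is again $N(0,t)$. In particular, the terms are uncorrelated with variance one.

Let $w^{(0)},w^{(1)},\ldots$ be independent sequences. The first is i.i.d.\ standard normal. For $m\ge1$, $w^{(m)}$ is the $\delta_m$-renewal of the sequence in Proposition 6 with $n=n_m$. Let $T_1=1$ and $T_{m+1}\ge T_m+m$. The numbers $n_m$, $\delta_m$ and $T_{m+1}$ will be chosen in Step 2.

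Fix a smooth non-decreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. We define a curve $f=(f_m)_{m\ge0}$ on the unit sphere of $\ell^2$. On $[0,T_1]$ put $f_0=1$. On $[T_m,T_{m+1}]$ put
\[
f_{m-1}(x)=\cos\vartheta\Big(\frac{x-T_m}m\Big),\qquad f_m(x)=\sin\vartheta\Big(\frac{x-T_m}m\Big).
\]
All other coordinates are zero. The speed of this curve tends to zero as $x\to\infty$. Let $\Phi_m$ be the linear filter with transfer function $f_m(\log(\pi/|\lambda|))$, $|\lambda|\le\pi$. The series
\[
y=\sum_{m\ge0}\Phi_mw^{(m)}
\]
converges in $L_2$ and defines a Bernoulli shift with uncorrelated terms of variance one.

The variable $\sum_mf_m(\log n)\sum_{i=1}^nw_i^{(m)}$ is exactly $N(0,n)$. Its squared $L_2$ distance from $y_1+\cdots+y_n$ is
\[
\frac1{2\pi}\int_{-\pi}^\pi\big\|f(\log(\pi/|\lambda|))-f(\log n)\big\|_{\ell^2}^2\,\frac{\sin^2(n\lambda/2)}{\sin^2(\lambda/2)}\dd\lambda=o(n).
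\]
Indeed, the norm tends to zero uniformly on $\varepsilon\le n|\lambda|\le1/\varepsilon$, and the remaining frequencies contribute at most $C\varepsilon n$. By Lemma 11, the output of
\[
z^\beta=\beta+y/\sqrt\theta
\]
belongs to $\D$ for every $|\beta|\le1/4$, however the parameters are chosen.\\

{\em Step 2: the choice of parameters.} Let $\beta$ be uniform on $[-1/4,1/4]$ and independent of everything else. We arrange that, for every $m\ge1$, the interval computed from the output of $z^\beta$ satisfies
\begin{equation}
\PP\{(1+\beta)/2\notin C_{n_m}\}\ge2\alpha .\label{miss}
\end{equation}
Suppose that $T_1,\ldots,T_m$ and the laws of $w^{(0)},\ldots,w^{(m-1)}$ have been fixed. Let $\bar\Phi_m$ be the filter $\Phi_m$ that would result from $T_{m+1}=\infty$. Its transfer function is smooth on the circle and equals one near zero. So its coefficients decay faster than any power, and they sum to one.

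For $0<a\le1$, $|\beta'|\le1/2$ and an independent i.i.d.\ standard normal sequence $\xi$, consider the input
\[
z^{a,\beta'}=\beta'+\theta^{-1/2}\sum_{l<m}\Phi_lw^{(l)}+\sqrt a\,\bar\Phi_m\xi .
\]
The spectral density of $z^{a,\beta'}-\beta'-\sqrt a\,\xi$ vanishes near zero. This sequence is therefore of the form $h_i-h_{i-1}$, with $h$ stationary and square integrable. By Lemma 11, the output of $z^{a,\beta'}$ is regular and has $\mm\le2$. Let $p_n(a,\beta')$ be the probability in (\ref{narrow}) for this output.

For a trial value $n$ of $n_m$, let $w$ be the copy that $w^{(m)}$ uses at time zero. Let $\Omega_0$, $A$, $\zeta$ and $\xi$ belong to this copy, so that $\PP(\Omega_0)\ge12\alpha$. We now condition on $\Omega_0$ and put
\[
\beta'=\beta+\zeta/\sqrt{\theta n}.
\]
For large $n$ we have $|\beta'|\le1/2$. The law of $(A,\beta')$ converges in total variation to that of $(A,\beta)$. By (\ref{narrow}) and Fatou's lemma,
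\begin{equation}
\EE\{p_n(A,\beta')\mid\Omega_0\}\ge1/5\qquad\text{for all large }n.\label{fatou}
\end{equation}

We compare the outputs of $z^\beta$ and $z^{A,\beta'}$, using
\begin{align*}
\sqrt\theta\,(z^\beta-z^{A,\beta'})={}&\bar\Phi_m\big(w-\sqrt{A\theta}\,\xi-\zeta/\sqrt n\big)+\bar\Phi_m(w^{(m)}-w)\\
&+\Big\{(\Phi_m-\bar\Phi_m)w^{(m)}+\sum_{l>m}\Phi_lw^{(l)}\Big\}.
\end{align*}
In the first term, the sequence being filtered vanishes for $|i|<3n$, and its conditional first absolute moments are bounded uniformly in $n$. So this term is $O(n^{-3})$ in conditional $L_1$ norm, uniformly in $-n<i\le2n$. By Lemma 11, the events $\mathcal L_n(z^\beta)$ and $\mathcal L_n(z^{A,\beta'})$ have conditional probability tending to one, uniformly over all later choices.

We can therefore fix $n=n_m\ge m$ so that (\ref{fatou}) holds, and so that the first term and the failure of these two events together contribute at most $1/60$ to the probability that the outputs differ. With $n$ fixed, each coordinate of the second term tends to zero in $L_1$ as $\delta_m\to0$. Each coordinate of the third has unconditional $L_2$ norm at most $Ce^{-T_{m+1}/2}$, whatever is chosen later. Take $\delta_m$ small and $T_{m+1}$ large. By part 3 of Lemma 11, the first $n$ outputs then differ with conditional probability at most $1/30$.

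By (\ref{c0}) and the lower bound on $|\zeta|$, a narrow interval that contains $(1+\beta')/2$ cannot contain $(1+\beta)/2$. The probability in (\ref{miss}) is thus at least $12\alpha(1/5-1/30)=2\alpha$. This completes the induction.\\

{\em Step 3: conclusion.} By (\ref{miss}) and Fatou's lemma for the limit superior,
\[
\EE\Big[\limsup_{m\to\infty}\PP\{(1+\beta)/2\notin C_{n_m}\mid\beta\}\Big]\ge2\alpha .
\]
So the limit superior exceeds $\alpha$ for some fixed $\beta$. The output of $z^\beta$ is in $\D$ and has $F(1/2)=(1+\beta)/2$. This contradicts (\ref{valid}) and proves the theorem.

\appendix
\section{Appendix}

The following fact was used in Lemma 10. Its proof is the usual estimate for cosine series with slowly decreasing coefficients.\\

\noindent{\bf Lemma A.}
{\em There is an absolute constant $\varepsilon>0$ with the following property. Let $h\in C^3[1,\infty)$ satisfy $|h^{(k)}(t)|\le\varepsilon t^{1-k}$ for $0\le k\le3$. Then there is a stationary centered Gaussian sequence whose sums of length $t$ have variance $t+h(t)$ for all integers $t\ge1$.}\\

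\begin{proof}
Put $h(0)=0$. The covariances must be $r(0)=1+h(1)$ and $r(j)=\{h(j+1)-2h(j)+h(j-1)\}/2$ for $j\ge1$. The assumption gives, for $j,N\ge1$,
\[
|r(j)|\le\frac{C\varepsilon}j,\qquad|r(j+1)-r(j)|\le\frac{C\varepsilon}{j^2},\qquad\Big|\sum_{j=1}^Nr(j)\Big|\le C\varepsilon .
\]
Consider $\sum_{j=1}^Nr(j)\cos(j\lambda)$ for $0<\lambda\le\pi$. In the terms with $j\le1/\lambda$, replacing the cosine by one costs at most $C\varepsilon\lambda^2\sum_{j\le1/\lambda}j\le C\varepsilon$. The remaining terms contribute at most $C\varepsilon$, by summation by parts, since partial sums of $\cos(j\lambda)$ are bounded by $C/\lambda$.

For small $\varepsilon$, the polynomial $r(0)+2\sum_{j=1}^Nr(j)\cos(j\lambda)$ is therefore non-negative for every $N$. So each truncation of $r$ is positive semidefinite, and hence so is $r$.
\end{proof}

\section*{References}
{\small\parindent=0pt\parskip=3pt

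Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. {\em Ann. Math. Statist.} 35, 1545--1552.

Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory. {\em Ann. Statist.} 45, 2365--2399.

Bayraktar, E., Das, P. and Kim, D. (2023). H\"older regularity and roughness: construction and examples. arXiv:2304.13794.

Beiglb\"ock, M., Lowther, G., Pammer, G. and Schachermayer, W. (2021). Faking Brownian motion with continuous Markov martingales. arXiv:2109.12927.

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. {\em Trans. Amer. Math. Soc.} 137, 277--299.

Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dehling, H., Durieu, O. and Voln\'y, D. (2009). New techniques for empirical processes of dependent data. {\em Stochastic Process. Appl.} 119, 3699--3718.

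Doukhan, P. and Surgailis, D. (1998). Functional central limit theorem for the empirical process of short memory linear processes. {\em C. R. Acad. Sci. Paris S\'er. I} 326, 87--92.

F\"ollmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 447--487.

Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. {\em Ann. Probab.} 18, 851--869.

Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. {\em J. Bus. Econom. Statist.} 28, 453--468.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. {\em Econometrica} 68, 695--714.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. {\em Ann. Statist.} 17, 1217--1241.

Lata{\l}a, R. and Oleszkiewicz, K. (2005). Small ball probability estimates in terms of width. {\em Studia Math.} 169, 305--314.

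Ledoux, M. (2001). {\em The Concentration of Measure Phenomenon.} American Mathematical Society.

M\"uller, U. K. (2007). A theory of robust long-run variance estimation. {\em J. Econometrics} 141, 1331--1352.

M\"uller, U. K. (2011). Efficient tests under a weak convergence assumption. {\em Econometrica} 79, 395--435.

Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. {\em Ann. Probab.} 26, 877--901.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. {\em Ann. Statist.} 22, 2031--2050.

Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. {\em Statist. Probab. Lett.} 28, 65--72.

Radulovi\'c, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.

Rio, E. (2000). {\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants.} Springer.

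Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. {\em Problems Inform. Transmission} 24, 87--96.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. {\em J. R. Stat. Soc. Ser. B} 72, 343--366.

Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. {\em Ann. Statist.} 47, 468--496.

Van der Vaart, A. W. and Wellner, J. A. (1996). {\em Weak Convergence and Empirical Processes.} Springer.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

}
\end{document}
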